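\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bar g}
\DeclareMathOperator{\Var}{Var}
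\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Trace}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Almost sure non-convergence of Adam for non-vanishing learning rates and arbitrary mini-batch sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are usually trained by adaptive stochastic gradient methods such as Adam. Dereich, Graeber, and Jentzen proved that Adam does not converge in mean square, for quadratic problems and for deep networks, if the learning rates $\gamma_n$ and the mini-batch sizes $J_n$ satisfy $\limsup_n\gamma_n^2/J_n>0$. For bounded learning rates this says nothing once $J_n\to\infty$, and it leaves room for most trajectories to converge.

One may therefore ask whether growing mini-batches can replace decaying learning rates. We show that, for learning rates of the usual size, they cannot. Let $\alpha$ be the momentum parameter and $\eps$ the regularization parameter. For the same quadratic problem and for \emph{all} sequences $\gamma_n$ and $J_n$, the limit superior of the step lengths of Adam is almost surely at least $\frac{1-\alpha}{1+\alpha}\liminf_n\gamma_n-\eps$, and there are cases of equality. For learning rates with a limit $\gamma_\infty\in(0,\infty)$ we obtain an exact criterion: convergence has probability zero for all non-degenerate data and all starting points if and only if $\gamma_\infty>\eps\frac{1+\alpha}{1-\alpha}$ or $\sum_ne^{-cJ_n}=\infty$ for some $c>0$. The same condition rules out convergence, with probability one, in the training of smooth deep networks on noisy labels.
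\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The training of a deep artificial neural network (ANN) is a stochastic optimization problem, and it is most often carried out by an adaptive variant of stochastic gradient descent (SGD) such as Adam, Adamax \cite{KB}, or RMSprop \cite{TH}. There are two standard ways to suppress the sampling noise in these methods: one lets the learning rates decay, or one lets the mini-batches grow. This article is concerned with what happens when the learning rates do not decay.

We first fix the algorithm. Let $d\in\N$, $\xi\in\R^d$, $\alpha,\beta\in[0,1)$, $\eps\in(0,\infty)$, let $\gamma\colon\N\to[0,\infty)$ be the learning rates, and let $J\colon\N\to\N$ be the mini-batch sizes. The data $X_{n,j}$, $(n,j)\in\N^2$, are independent and identically distributed (i.i.d.) random vectors with values in a compact set, and $\ell(\theta,x)$ is the loss. The Adam process is given by $\Theta_0=\xi$, $M_0=V_0=0$, and
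\begin{equation}\label{eq:adam}
\begin{gathered}
G_n=\frac1{J_n}\sum_{j=1}^{J_n}(\nabla_\theta\ell)(\Theta_{n-1},X_{n,j}),\qquad
M_n=\alpha M_{n-1}+(1-\alpha)G_n,\\
V_n^{(i)}=\beta V_{n-1}^{(i)}+(1-\beta)\bigl(G_n^{(i)}\bigr)^2,\qquad
\Theta_n^{(i)}=\Theta_{n-1}^{(i)}-\frac{\gamma_nM_n^{(i)}}{\eps+[(1-\beta^n)^{-1}V_n^{(i)}]^{1/2}}
\end{gathered}
\end{equation}
for $n\in\N$ and $i\in\{1,\dots,d\}$. The bias correction of the first moment corresponds to replacing $\gamma_n$ by $\gamma_n/(1-\alpha^n)$, which affects none of the non-convergence criteria below. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the maximum norm. Our point of departure is the following result.

\begin{theorem}[{Dereich, Graeber, and Jentzen \cite[Theorem~1.2]{DGJ}}]\label{thm:DGJ}
Let $\Theta$ be given by \eqref{eq:adam} with $\ell(\theta,x)=\norm{\theta-x}^2$, and assume $\Tr(\Cov(X_{1,1}))>0$ and
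\begin{equation}\label{eq:old}
\textstyle\limsup_{n\to\infty}\gamma_n^2/J_n>0.
\end{equation}
Then $\inf_\vartheta\limsup_{n\to\infty}\E[\norm{\Theta_n-\vartheta}^2]>0$, where $\vartheta$ ranges over all $\R^d$-valued random variables.
\end{theorem}

For bounded learning rates, \eqref{eq:old} fails as soon as $J_n\to\infty$, however slowly. Moreover, a positive mean square error does not exclude convergence on an event of probability close to one.

\subsection{Non-convergence of Adam for arbitrary mini-batch sizes}

Our first result removes both limitations. It involves the critical learning rate
\begin{equation}\label{eq:crit}
\gamma_*=\eps\,\frac{1+\alpha}{1-\alpha}
\end{equation}
and the condition
\begin{equation}\label{eq:series}
\exists\,c\in(0,\infty)\colon\qquad\sum_{n\in\N,\ \gamma_n\ge c}\exp\bigl(-cJ_n/\gamma_n^2\bigr)=\infty.
\end{equation}

\begin{theorem}[Almost sure non-convergence of Adam]\label{thm:quad}
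Let $\Theta$ be given by \eqref{eq:adam} with $\ell(\theta,x)=\norm{\theta-x}^2$ and with arbitrary sequences $\gamma$ and $J$, and assume $\Tr(\Cov(X_{1,1}))>0$. Then
\begin{enumerate}
\item\label{it:quad1} for every $i$ with $\Var(X_{1,1}^{(i)})>0$ we have almost surely
\begin{equation}\label{eq:osc}
\limsup_{n\to\infty}\,\abs[\big]{\Theta_n^{(i)}-\Theta_{n-1}^{(i)}}\ \ge\ \frac{1-\alpha}{1+\alpha}\,\Bigl[\liminf_{n\to\infty}\gamma_n\Bigr]-\eps,
\end{equation}
\item\label{it:quad2} if $\liminf_{n\to\infty}\gamma_n>\gamma_*$ or if \eqref{eq:series} holds, then $\P(\Theta_n\text{ converges})=0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:quad} is deduced in Subsection~\ref{sub:quad} from Theorems~\ref{thm:noise} and~\ref{thm:incr}. These treat general stochastic gradients and general strongly convex objectives, respectively, and also apply to RMSprop and Adamax.

Condition \eqref{eq:old} implies \eqref{eq:series}, because infinitely many terms of the series are then bounded away from zero. If $\liminf_n\gamma_n>0$, then \eqref{eq:series} also holds whenever $J_n=O(\log n)$. The main point, however, is that the right-hand side of \eqref{eq:osc} depends neither on the mini-batch sizes nor on the data. For the default values $\alpha=0.9$, $\eps=10^{-8}$, $\gamma_n=10^{-3}$ of \cite{KB} we have $\gamma_*=1.9\cdot10^{-7}$, and Adam almost surely makes infinitely many steps longer than $5\cdot10^{-5}$, however fast the mini-batches grow.

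The next result shows that none of the conditions can be relaxed.

\begin{theorem}[Exact criterion and cases of equality]\label{thm:sharp}
Consider \eqref{eq:adam} with $\ell(\theta,x)=\norm{\theta-x}^2$, assume $\gamma_n\to\gamma_\infty\in(0,\infty)$, and call $J$ \emph{fast} if $\sum_{n}e^{-cJ_n}<\infty$ for every $c>0$.
\begin{enumerate}
\item\label{it:sharp1} We have $\P(\Theta_n\text{ converges})=0$ for all $\xi$ and all data with $\Tr(\Cov(X_{1,1}))>0$ if and only if $\gamma_\infty>\gamma_*$ or $J$ is not fast.
\item\label{it:sharp2} If $\gamma_\infty\le\gamma_*$, then there is $\tau>0$ with the following property. Whenever $\xi$ and the data lie in a common cube of side length $\tau$, the process $\Theta_n$ converges to $\E[X_{1,1}]$ in mean square if $J_n\to\infty$, and almost surely if $J$ is fast.
\item\label{it:sharp3} There is $\gamma^*\in(\gamma_*,\infty]$, depending only on $\alpha,\beta,\eps$ and equal to $\infty$ if $\alpha=0$, with the following property. If $\gamma_\infty\in(\gamma_*,\gamma^*)$, $\gamma_n=\gamma_\infty/(1-(-\alpha)^n)$, and $J$ is fast, then there are $\xi$ and data with non-degenerate components for which \eqref{eq:osc} is almost surely an equality.
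\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Subsection~\ref{sub:sharp}. Item~\ref{it:sharp2} also explains why we study trajectories. For $\gamma_\infty\le\gamma_*$ and $J_n=\lceil\log(n+1)\rceil$, Adam may converge in mean square although almost none of its trajectories converge. The mean square conclusion of Theorem~\ref{thm:DGJ} is thus false under \eqref{eq:series} alone. We leave open whether it holds for all $J$ when $\gamma_\infty>\gamma_*$.

\subsection{Non-convergence of Adam in the training of deep ANNs}

The critical rate \eqref{eq:crit} comes from the curvature $2$ of the quadratic loss. The risk of an ANN has this same curvature in the direction of each output bias, at every parameter vector. This leads to a result in which the threshold does not depend on the architecture.

\begin{theorem}[Almost sure non-convergence of Adam for deep ANNs]\label{thm:ann}
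Let $L,l_0,\dots,l_L\in\N$, $d=\sum_{k=1}^Ll_k(l_{k-1}+1)$, and $a\in C^1(\R,\R)$. Identify $\theta\in\R^d$ with the weights and biases of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$, $k\in\{1,\dots,L\}$, and let $\cN^\theta=A_L\circ a\circ A_{L-1}\circ\dots\circ a\circ A_1$, where $a$ acts componentwise. Let $\Theta$ be given by \eqref{eq:adam} with $\ell(\theta,(x,y))=\norm{\cN^\theta(x)-y}^2$, write $X_{1,1}=(\cX,\cY)$, and assume that $\cL(\theta)=\E[\ell(\theta,X_{1,1})]$ is positive for every $\theta\in\R^d$. Then
\[
\P(\Theta_n\text{ converges})=0
\]
in each of the following cases:
\begin{enumerate}
\item\label{it:ann1} condition \eqref{eq:series} holds;
\item\label{it:ann2} $J$ is arbitrary, $\gamma_n\to\gamma_\infty\in(\gamma_*,\infty)$, $a\in C^2(\R,\R)$, and the conditional covariance matrix $\Cov(\cY\,|\,\cX)$ is almost surely positive definite;
\item\label{it:ann3} $J$ is arbitrary, $\gamma_n\to\gamma_\infty\in(\gamma_*,\infty)$, $a$ is real analytic, $l_L=1$, and $\cX$ has a Lebesgue density.
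\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ann} is deduced in Subsection~\ref{sub:ann} from Theorems~\ref{thm:noise} and~\ref{thm:unstable}. For comparison, \cite[Theorem~1.3]{DGJ} excludes mean square convergence under \eqref{eq:old}, $\inf\cL>0$, and polynomial growth of $a'$. Case~\ref{it:ann1} has weaker hypotheses. Cases~\ref{it:ann2} and~\ref{it:ann3} ask more of the activation and the data, and nothing of the mini-batch sizes. Case~\ref{it:ann3} allows noise-free labels and covers the tanh, softplus, and GELU activations.

\subsection{Literature review}

The closest earlier work is \cite{DGJ}. Besides the results quoted above, it proves mean square non-convergence for an abstract class of adaptive methods and, for bounded mini-batch sizes, a non-accumulation theorem, which we do not pursue. We take two ideas from it: the noise in the newest mini-batch bounds the next increment from below, and shifting the output biases bounds the gradient variance of an ANN from below.

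Other negative results for stochastic Adam have different causes. The counterexamples in \cite{RKK,WK,ZLCLS} are specially constructed problems, and those in \cite{WK} persist for large mini-batches. For vanishing learning rates, limits of Adam are zeros of the Adam vector field \cite{DJ,DJK}, which need not be minimizers \cite{DDJW}. Failure to reach the optimal risk in ANN training is studied in \cite{DoJR}.

The threshold $2\eps(1+\alpha)/((1-\alpha)\lambda)$ for linear stability at curvature $\lambda$ is known from the deterministic theory, and we do not claim it. Local convergence below the threshold is treated in \cite{BW1,DJR}, two-cycles of Adam in \cite{BW2}, and the related edge of stability phenomenon in \cite{Cohen,TCL}. For deterministic RMSprop on quadratic losses, Loh, Mireles James, Tao, and Xu \cite{LMTX} show that the minimizer is globally stable up to and including the threshold and Lyapunov unstable above it, and they study the two-cycles which then appear. Lyapunov instability means that some nearby orbits leave. It does not decide what happens from a given starting point, since other orbits do converge.

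Avoidance of unstable points is classical in two situations. The first is stochastic approximation with vanishing steps and noise comparable to the step size \cite{Pem,BD}. The second is a deterministic method started at a Lebesgue-typical point \cite{AZS,MB}. In our situation the steps do not vanish and the starting point is fixed. The noise may be discrete and may decay irregularly and at any speed, and the recursion is not smooth at the limit. From \cite{Pem,BD} we borrow the principle of combining a uniform chance of escape with L\'evy's zero--one law. Our estimates in weighted sequence spaces are a form of the Lyapunov--Perron method \cite{Perron}. We know of no earlier non-convergence theorem for Adam on these problems that holds for every sequence of mini-batch sizes.

\subsection{Structure of this article}

Section~\ref{sec:prob} provides a lower bound for the fluctuations of mini-batch means. Section~\ref{sec:general} contains the three general results: non-convergence caused by noise (Theorem~\ref{thm:noise}), non-convergence to unstable points (Theorem~\ref{thm:unstable}), and the lower bound for the step lengths (Theorem~\ref{thm:incr}). Section~\ref{sec:specific} turns to quadratic problems and to ANNs and proves Theorems~\ref{thm:quad}, \ref{thm:sharp}, and~\ref{thm:ann}.

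\section{Lower bounds for the fluctuations of mini-batch means}\label{sec:prob}

This section collects the probabilistic tools. Lemma~\ref{lem:md} is a crude form of the classical moderate deviation lower bound. We prove it because we need it uniformly in the sample size and in the distribution.

\subsection{Zero--one laws and moment inequalities}

\begin{lemma}[{L\'evy; see \cite[Chapter~4]{Durrett}}]\label{lem:levy}
Let $(\F_n)_{n\in\N_0}$ be a filtration on a probability space.
\begin{enumerate}
\item\label{it:levy1} For every $A\in\sigma(\bigcup_n\F_n)$ we have $\P(A\,|\,\F_n)\to\mathbf 1_A$ almost surely.
\item\label{it:levy2} If $A_n\in\F_n$, $n\in\N$, then almost surely on $\{\sum_n\P(A_n\,|\,\F_{n-1})=\infty\}$ infinitely many $A_n$ occur.
\end{enumerate}
\end{lemma}

We also use Cantelli's inequality, $\P(W>-t)\ge t^2/(t^2+\E[W^2])$ for centered $W$ and $t>0$, and the Paley--Zygmund inequality, $\P(W\ge\frac12\E[W])\ge\E[W]^2/(4\E[W^2])$ for $W\ge0$ with $0<\E[W^2]<\infty$.

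\subsection{A uniform lower bound for moderate deviations}

\begin{lemma}\label{lem:md}
Let $0<\nu\le K<\infty$. There is $p\in(0,1)$ such that for all $J\in\N$, $t\in(0,p]$, $y\in\R$ and all i.i.d.\ random variables $W_1,\dots,W_J$ with $\abs{W_1}\le K$ and $\Var(W_1)\ge\nu^2$ we have
\[
\P\Bigl(\abs[\Big]{\frac1J\sum_{j=1}^JW_j-y}\ge t\Bigr)\ge p\exp(-Jt^2/p).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
Let $T_m=\sum_{j=1}^m(W_j-\E[W_j])$ for $m\le J$. Then $m\nu^2\le\E[T_m^2]\le mK^2$ and $\E[T_m^4]\le7m^2K^4$. By H\"older's inequality,
\[
\E[\max\{T_m,0\}]=\tfrac12\E[\abs{T_m}]\ge\frac{\E[T_m^2]^{3/2}}{2\,\E[T_m^4]^{1/2}}\ge\frac{\nu^3\sqrt m}{6K^2}.
\]
The Paley--Zygmund inequality therefore gives $c\in(0,1)$, depending only on $K$ and $\nu$, such that $\P(T_m\ge c\sqrt m)\ge c$ for all $m\le J$.

Let $0<t\le c/2$ and $k=\lceil4Jt^2/c^2\rceil$, so that $1\le k\le J$. Split $\{1,\dots,J\}$ into $k$ blocks, each of size at least $\lfloor J/k\rfloor\ge J/(2k)$. With probability at least $c^k$, every centered block sum is at least $c(J/(2k))^{1/2}$. In that case $T_J\ge c(Jk/2)^{1/2}\ge Jt$. Thus
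\[
\P(T_J\ge Jt)\ge c\exp\bigl(-4c^{-2}\log(1/c)Jt^2\bigr).
\]
The same bound holds for $\P(T_J\le-Jt)$. Depending on the sign of $y-\E[W_1]$, one of these two events is contained in the event of the lemma. We may thus take $p=\min\{c/2,\,c^2/(4\log(1/c))\}$.
\end{proof}

\section{Non-convergence for general stochastic optimization problems}\label{sec:general}

There are two reasons for non-convergence. Under \eqref{eq:series}, single mini-batches displace the iterate by a fixed amount infinitely often (Subsection~\ref{sub:noise}). For larger mini-batches this stops happening, but above the critical learning rate the recursion amplifies arbitrarily small noise. We prove this by comparing two runs that start from the same state (Subsections~\ref{sub:couple} and~\ref{sub:unstable}), and we make it quantitative in Subsection~\ref{sub:incr}.

\subsection{Mathematical framework}

\begin{setting}\label{set}
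Let $d\in\N$, $\alpha,\beta\in[0,1)$, $\eps\in(0,\infty)$, $\gamma\colon\N\to[0,\infty)$, $J\colon\N\to\N$, and let $\kappa\colon\N\to(0,\infty)$ satisfy $\kappa_n\to1$. Let $X_{n,j}$, $(n,j)\in\N^2$, be i.i.d.\ with values in a measurable space $E$. Let $g\colon\R^d\times E\to\R^d$ be measurable and bounded on $B\times E$ for every bounded $B\subseteq\R^d$, and put
\[
\bg(\theta)=\E[g(\theta,X_{1,1})],\qquad\Sigma(\theta)=\Cov(g(\theta,X_{1,1})).
\]
Let $\psi\colon[0,\infty)\times\R\to[0,\infty)$ be one of the functions
\[
\psi(r,x)=(\beta r^2+(1-\beta)x^2)^{1/2}\qquad\text{and}\qquad\psi(r,x)=\max\{\beta r,\abs x\}.
\]
Let $S_n=(\Theta_n,M_n,R_n)$, $n\in\N_0$, be random variables with values in $\bS=\R^d\times\R^d\times[0,\infty)^d$ such that $S_0$ is independent of $(X_{n,j})_{(n,j)\in\N^2}$ and, for all $n\in\N$ and $i\in\{1,\dots,d\}$,
\begin{gather}
G_n=\frac1{J_n}\sum_{j=1}^{J_n}g(\Theta_{n-1},X_{n,j}),\label{eq:G}\\
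M_n=\alpha M_{n-1}+(1-\alpha)G_n,\quad
R_n^{(i)}=\psi\bigl(R_{n-1}^{(i)},G_n^{(i)}\bigr),\quad
\Theta_n^{(i)}=\Theta_{n-1}^{(i)}-\frac{\gamma_nM_n^{(i)}}{\eps+\kappa_nR_n^{(i)}}.\label{eq:rec}
\end{gather}
Let $Z_n=G_n-\bg(\Theta_{n-1})$, and let $\F_n$ be generated by $S_0$ and the $X_{k,j}$ with $k\le n$.
\end{setting}

The first choice of $\psi$ with $\kappa_n=(1-\beta^n)^{-1/2}$ gives Adam, where $R_n^{(i)}=(V_n^{(i)})^{1/2}$. With $\alpha=0$ it gives RMSprop. The second choice gives Adamax. In both cases
\begin{equation}\label{eq:psi}
\abs{\psi(r,x)-\psi(r',x')}\le\abs{r-r'}+\abs{x-x'},\qquad\psi(r,x)\le\max\{r,\abs x\},
\end{equation}
and unrolling the recursion shows that
\begin{equation}\label{eq:forget}
\textstyle\limsup_{n\to\infty}R_n^{(i)}\le\limsup_{n\to\infty}\abs{G_n^{(i)}}.
\end{equation}
Conditionally on $\F_{n-1}$, the vector $Z_n$ is centered with covariance matrix $\Sigma(\Theta_{n-1})/J_n$.

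\begin{lemma}\label{lem:basic}
Assume Setting~\ref{set}.
\begin{enumerate}
\item\label{it:b1} Almost surely on $\{\bg(\Theta_{n-1})\ne0\}$ we have
\[
\P\bigl(\norm{G_n}\ge\tfrac12\norm{\bg(\Theta_{n-1})}\,\big|\,\F_{n-1}\bigr)\ge\frac{\norm{\bg(\Theta_{n-1})}^2}{\norm{\bg(\Theta_{n-1})}^2+4\Tr(\Sigma(\Theta_{n-1}))}.
\]
\item\label{it:b2} On $\{\Theta_n\text{ converges}\}$ we have $\gamma_nM_n\to0$. If $\liminf_n\gamma_n>0$, then $M_n$, $G_n$, and $R_n$ tend to zero on this event.
\item\label{it:b3} If $\liminf_n\gamma_n>0$ and $\bg$ is continuous, then $\bg(\lim_n\Theta_n)=0$ almost surely on $\{\Theta_n\text{ converges}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Item~\ref{it:b1} is Cantelli's inequality for the component of $Z_n$ in the direction of $\bg(\Theta_{n-1})$. If $\Theta_n$ converges, then $G_n$ is bounded, and so is $R_n$ by \eqref{eq:psi}. Hence \eqref{eq:rec} gives $\gamma_nM_n\to0$. The rest of item~\ref{it:b2} follows from $(1-\alpha)G_n=M_n-\alpha M_{n-1}$ and \eqref{eq:forget}. Finally, consider the event that $\Theta_n$ converges to a point at which $\bg$ is not zero. By item~\ref{it:b1} and Lemma~\ref{lem:levy}\ref{it:levy2}, we have $G_n\not\to0$ almost surely on this event. By item~\ref{it:b2} it is a null event.
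\end{proof}

\subsection{Non-convergence caused by the sampling noise}\label{sub:noise}

\begin{theorem}\label{thm:noise}
Assume Setting~\ref{set} and \eqref{eq:series}. Let $U\subseteq\R^d$ be open, and assume that $\Tr(\Sigma)$ is bounded away from zero on every compact subset of $U$. Then $\P(\Theta_n\text{ converges to a point of }U)=0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The set $U$ is a countable union of open balls whose closures lie in $U$, so it suffices to treat one such ball $B$. Choose $K,\nu>0$ with $\norm g\le K$ on $B\times E$ and $\Tr(\Sigma)\ge d\nu^2$ on $B$. Take $p$ from Lemma~\ref{lem:md} and $c$ from \eqref{eq:series}, and put
\[
\tau=\min\{cp,\sqrt{cp}\},\qquad A_n=\{\gamma_n\norm{M_n}\ge(1-\alpha)\tau\}.
\]
Let $\gamma_n\ge c$ and condition on $\F_{n-1}$. If $\Theta_{n-1}\in B$, then $\Sigma_{ii}(\Theta_{n-1})\ge\nu^2$ for some $i$. We have $M_n^{(i)}=(1-\alpha)(G_n^{(i)}-y)$ with $y=-\alpha M_{n-1}^{(i)}/(1-\alpha)$. Lemma~\ref{lem:md} with $t=\tau/\gamma_n\le p$ gives
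\[
\P(A_n\,|\,\F_{n-1})\ge p\exp(-cJ_n/\gamma_n^2)\,\mathbf 1_{\{\Theta_{n-1}\in B\}}.
\]
By \eqref{eq:series} and Lemma~\ref{lem:levy}\ref{it:levy2}, infinitely many $A_n$ occur almost surely on the event that $\Theta_n$ converges to a point of $B$. By Lemma~\ref{lem:basic}\ref{it:b2} this is a null event.
\end{proof}

\begin{remark}
This proof only uses that the denominators in \eqref{eq:rec} are positive, adapted, and bounded whenever the $G_n$ are bounded. Theorem~\ref{thm:noise} therefore also holds for AMSGrad \cite{RKK} and for SGD with or without momentum.
\end{remark}

\subsection{Comparison of two runs}\label{sub:couple}

Let $n\in\N$, $s\in\bS$, and let $z=(z_k)_{k\ge n}$ be a sequence in $\R^d$. Start \eqref{eq:rec} from $S_{n-1}=s$ and replace \eqref{eq:G} by $G_k=\bg(\Theta_{k-1})+z_k$. We call the resulting deterministic sequence $(S_k)_{k\ge n-1}$ the \emph{path driven by $z$}. For $\vartheta\in\R^d$ and $\rho>0$ let
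\[
Q(\vartheta,\rho)=\{(\theta,m,r)\in\bS\colon\max\{\norm{\theta-\vartheta},\norm m,\norm r\}\le\rho\}.
\]
For $q\in(0,1)$, $b\in\{1,2\}$, and a bounded sequence $v=(v_k)_{k\in\N_0}$ in $\R^d$ let
\[
\norm v_{q,b}=\Bigl(\sum_{k=0}^\infty\bigl(q^k\norm{v_k}\bigr)^b\Bigr)^{1/b}.
\]

\begin{definition}\label{def:adm}
A sequence $y=(y_k)_{k\in\N_0}$ in $\R^d$ is \emph{$(\vartheta,\rho,N)$-admissible} if there are $n\ge N$, $s\in\bS$, and sequences $z,z'$ with $y_k=z_{n+k}-z'_{n+k}$ for all $k\in\N_0$, such that the paths driven by $z$ and $z'$ from $S_{n-1}=s$ both lie entirely in $Q(\vartheta,\rho)$.
\end{definition}

The recursion is not differentiable where $R$ vanishes. The next lemma shows that its nonlinear part nevertheless has a small Lipschitz constant in the weighted norms.

\begin{lemma}\label{lem:diff}
Assume Setting~\ref{set}. For two paths as in Definition~\ref{def:adm} and $k\ge-1$ let $x_k=\Theta_{n+k}-\Theta'_{n+k}$ and $m_k=M_{n+k}-M'_{n+k}$. Then $x_{-1}=m_{-1}=0$, the sequences $x,m,y$ are bounded, and there is a bounded sequence $e$ such that for all $k\in\N_0$
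\begin{align}
m_k-\alpha m_{k-1}&=(1-\alpha)\bigl(\bg(\Theta_{n+k-1})-\bg(\Theta'_{n+k-1})+y_k\bigr),\label{eq:D1}\\
x_k-x_{k-1}&=-\eps^{-1}\gamma_{n+k}(m_k+e_k).\label{eq:D2}
\end{align}
Moreover, for every $q\in(0,1)$ there is $C_q<\infty$, depending only on $q,\alpha,\eps,\kappa$, such that
\begin{equation}\label{eq:D3}
\norm e_{q,b}\le C_q\,\rho\,\norm m_{q,b}\qquad\text{for }b\in\{1,2\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Equation \eqref{eq:D1} follows from \eqref{eq:rec}. The sequences $x$ and $m$ are bounded by definition, and then so is $y$ by \eqref{eq:D1}. Let $\bar\kappa=\sup_j\kappa_j$ and $r_k=R_{n+k}-R'_{n+k}$. On $[-\rho,\rho]\times[0,\rho]$, both partial derivatives of $(v,w)\mapsto\eps v/(\eps+\kappa_jw)-v$ are bounded by $\bar\kappa\rho/\eps$ in absolute value. Hence \eqref{eq:D2} holds with
\[
\norm{e_k}\le\bar\kappa\rho\,\eps^{-1}(\norm{m_k}+\norm{r_k}).
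\]
By \eqref{eq:psi} and $(1-\alpha)G_j=M_j-\alpha M_{j-1}$ we have $\norm{r_k}\le\norm{r_{k-1}}+(\norm{m_k}+\norm{m_{k-1}})/(1-\alpha)$. Since $r_{-1}=m_{-1}=0$, this gives $(1-q)\norm r_{q,b}\le2\norm m_{q,b}/(1-\alpha)$, and \eqref{eq:D3} follows.
\end{proof}

Near an unstable point, two runs can stay close only if their later noise compensates for their first discrepancy. Condition \eqref{eq:comp} below expresses this. With probability bounded away from zero, no such compensation takes place.

\begin{prop}\label{prop:couple}
Assume Setting~\ref{set} and $\liminf_n\gamma_n>0$. Let $\vartheta\in\R^d$, and let $u\in\R^d$ be a unit vector such that $\ip{u,\Sigma(\cdot)u}$ is bounded away from zero on a neighborhood of $\vartheta$. Let $C>0$ and $q\in(0,1)$, and assume that for every $\omega>0$ there are $\rho>0$ and $N\in\N$ such that all $(\vartheta,\rho,N)$-admissible sequences $y$ satisfy
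\begin{equation}\label{eq:comp}
\abs{\ip{u,y_0}}\le\omega\norm{y_0}+C\sum_{k=1}^\infty q^k\norm{y_k}.
\end{equation}
Then there is an open ball $B$ around $\vartheta$ with $\P(\Theta_n\text{ converges to a point of }B)=0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
If $\liminf_nJ_n<\infty$, then \eqref{eq:series} holds and Theorem~\ref{thm:noise} applies. We may therefore assume that $\sigma_n=J_n^{-1/2}$ tends to zero.

Choose $\rho_0,K,\nu>0$ such that $\norm{g(\theta,\cdot)}\le K$ and $\ip{u,\Sigma(\theta)u}\ge\nu^2$ whenever $\norm{\theta-\vartheta}\le\rho_0$. Take $p$ from Lemma~\ref{lem:md} and put
\[
\Lambda=\frac{4CKq}{1-q},\qquad p_1=p\,e^{-9\Lambda^2/p},\qquad\Lambda'=\frac{2K}{\sqrt{p_1}},\qquad\omega=\frac{\Lambda}{\Lambda'}.
\]
Take $\rho$ and $N$ for this $\omega$. Decreasing $\rho$ preserves \eqref{eq:comp}, so we assume $\rho\le\rho_0$. Write $Q=Q(\vartheta,\rho)$. Let $I$ be the set of all $n\ge N$ with
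\[
3\Lambda\sigma_n\le p\qquad\text{and}\qquad J_n=\min_{k\ge n}J_k.
\]
Every tail of $J$ attains its minimum, so $I$ is infinite.

Fix $n\in I$ and $s\in Q$. Run two copies of \eqref{eq:G}--\eqref{eq:rec} from the state $s$ at time $n-1$ with independent data, and mark the second copy by primes. The copies are the paths driven by $(Z_k)_{k\ge n}$ and $(Z'_k)_{k\ge n}$. Let $\pi_n(s)$ be the probability that one copy never leaves $Q$. Consider the events
\begin{align*}
A_1&=\bigl\{\abs{\ip{u,Z_n-Z_n'}}\ge3\Lambda\sigma_n\bigr\},\qquad
A_2=\bigl\{\norm{Z_n-Z_n'}\le\Lambda'\sigma_n\bigr\},\\
A_3&=\Bigl\{C\sum_{k=1}^\infty q^k\bigl(\norm{Z_{n+k}}\mathbf 1_{\{S_{n+k-1}\in Q\}}+\norm{Z'_{n+k}}\mathbf 1_{\{S'_{n+k-1}\in Q\}}\bigr)\le\Lambda\sigma_n\Bigr\}.
\end{align*}
Lemma~\ref{lem:md}, applied conditionally on $Z_n'$, gives $\P(A_1)\ge p_1$. Since $\E[\norm{Z_n-Z_n'}^2]\le2K^2\sigma_n^2$, Chebyshev's inequality gives $\P(A_2)\ge1-p_1/2$. Now condition on the data of both copies at time $n$. Because $\sigma_{n+k}\le\sigma_n$, the left-hand side in $A_3$ has conditional mean at most $2CK\sigma_nq/(1-q)=\Lambda\sigma_n/2$. By Markov's inequality, $A_3$ has conditional probability at least $1/2$. Altogether $\P(A_1\cap A_2\cap A_3)\ge p_1/4$.

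If both copies stayed in $Q$ on this intersection, \eqref{eq:comp} would give $3\Lambda\sigma_n\le\omega\Lambda'\sigma_n+\Lambda\sigma_n=2\Lambda\sigma_n$, which is false. Hence
\[
\pi_n(s)^2\le1-p_1/4\qquad\text{for all }n\in I,\ s\in Q.
\]
We return to the original process. For $j\in\N$ let $D_j=\{S_k\in Q\text{ for all }k\ge j\}$. The data from time $n$ on are independent of $\F_{n-1}$, so $\P(D_j\,|\,\F_{n-1})\le(1-p_1/4)^{1/2}$ almost surely for all $n\in I$ with $n>j$. Lemma~\ref{lem:levy}\ref{it:levy1} yields $\P(D_j)=0$. By Lemma~\ref{lem:basic}\ref{it:b2}, convergence of $\Theta_n$ to a point at distance less than $\rho$ from $\vartheta$ implies that some $D_j$ occurs.
\end{proof}

\subsection{Non-convergence to unstable points}\label{sub:unstable}

In the next theorem the critical points need not be isolated or hyperbolic, and the noise has to be present in only one unstable direction.

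\begin{theorem}\label{thm:unstable}
Assume Setting~\ref{set} and $\gamma_n\to\gamma_\infty\in(0,\infty)$. Let $\mathcal U$ be the set of all $\vartheta\in\R^d$ such that $\bg$ is continuously differentiable near $\vartheta$, $\Sigma$ is continuous at $\vartheta$, and there are $\lambda\in\R$ and a unit vector $u\in\R^d$ with
\[
\bg'(\vartheta)^{\top}u=\lambda u,\qquad\lambda\notin[0,\,2\gamma_*/\gamma_\infty],\qquad\ip{u,\Sigma(\vartheta)u}>0.
\]
Then, almost surely, $\Theta_n$ does not converge to a point of $\mathcal U$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Every cover of $\mathcal U$ by open balls has a countable subcover. It is therefore enough to verify \eqref{eq:comp} for a fixed $\vartheta\in\mathcal U$ with corresponding $\lambda$ and $u$. Let $H=\bg'(\vartheta)$, $h=\gamma_\infty/\eps$, and
\[
P(\zeta)=(1-\zeta)(1-\alpha\zeta)\,\mathrm{Id}+h(1-\alpha)\zeta H,\qquad\zeta\in\mathbb C.
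\]
The real polynomial $(1-\zeta)(1-\alpha\zeta)+h(1-\alpha)\lambda\zeta$ equals $1$ at $\zeta=0$. It is negative at $\zeta=1$ if $\lambda<0$, and it is negative at $\zeta=-1$ if $\lambda>2\gamma_*/\gamma_\infty$. So it has a root $\zeta_0\in(-1,1)$, and
\begin{equation}\label{eq:root}
u^\top P(\zeta_0)=0.
\end{equation}
The polynomial $\det P$ equals $1$ at zero and thus has finitely many roots. Fix $q\in(\abs{\zeta_0},1)$ such that $P$ is invertible on the circle $\abs\zeta=q$.

Let $\eta>0$, let $y$ be $(\vartheta,\rho,N)$-admissible, and use the notation of Lemma~\ref{lem:diff}. Put
\[
\tilde e_k=\frac{\gamma_{n+k}}{\gamma_\infty}(m_k+e_k)-m_k,\qquad f_k=\bg(\Theta_{n+k-1})-\bg(\Theta'_{n+k-1})-Hx_{k-1}.
\]
If $\rho$ is small and $N$ is large, depending on $\eta$ but not on $y$, then \eqref{eq:D3} and the mean value inequality give
\begin{equation}\label{eq:small}
\norm{\tilde e}_{q,2}+\norm f_{q,2}\le\eta\,(\norm m_{q,2}+\norm x_{q,2}).
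\end{equation}
For a bounded sequence $v$ and $\abs\zeta<1$ write $v(\zeta)=\sum_{k\ge0}v_k\zeta^k$. Since $x_{-1}=m_{-1}=0$, equations \eqref{eq:D1} and \eqref{eq:D2} become
\begin{equation}\label{eq:gf}
(1-\alpha\zeta)m(\zeta)=(1-\alpha)\bigl(\zeta Hx(\zeta)+f(\zeta)+y(\zeta)\bigr),\qquad(1-\zeta)x(\zeta)=-h\bigl(m(\zeta)+\tilde e(\zeta)\bigr).
\end{equation}
Eliminating $m(\zeta)$ yields
\begin{equation}\label{eq:P}
P(\zeta)x(\zeta)=-h\bigl[(1-\alpha)(y(\zeta)+f(\zeta))+(1-\alpha\zeta)\tilde e(\zeta)\bigr].
\end{equation}

We first use these identities on the circle $\abs\zeta=q$. By Parseval's identity, $\norm v_{q,2}^2$ is the mean of $\norm{v(\zeta)}^2$ over this circle. There $P^{-1}$ is bounded and $\abs{1-\alpha\zeta}\ge1-\alpha$. So \eqref{eq:P} and the first equation in \eqref{eq:gf} give
\[
\norm x_{q,2}+\norm m_{q,2}\le C_1\bigl(\norm y_{q,2}+\norm{\tilde e}_{q,2}+\norm f_{q,2}\bigr),
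\]
where $C_1$ depends only on $\alpha,h,H,q$. All these norms are finite. For $\eta\le1/(2C_1)$ we can therefore combine this with \eqref{eq:small} to get
\[
\norm{\tilde e}_{q,2}+\norm f_{q,2}\le2C_1\eta\norm y_{q,2}\le2C_1\eta\norm y_{q,1}.
\]

Next we evaluate \eqref{eq:P} at $\zeta_0$ and multiply by $u^\top$. The left-hand side vanishes by \eqref{eq:root}. The Cauchy--Schwarz inequality gives $\norm{v(\zeta_0)}\le(1-\zeta_0^2/q^2)^{-1/2}\norm v_{q,2}$, so
\[
\abs{\ip{u,y(\zeta_0)}}\le\norm{f(\zeta_0)}+\frac2{1-\alpha}\norm{\tilde e(\zeta_0)}\le C_2\,\eta\,\norm y_{q,1},
\]
where $C_2$ depends only on $\alpha,h,H,q,\zeta_0$. Separating the term $k=0$ and using $\abs{\zeta_0}<q$, we arrive at
\[
\abs{\ip{u,y_0}}\le C_2\eta\norm{y_0}+(1+C_2\eta)\sum_{k=1}^\infty q^k\norm{y_k}.
\]
Given $\omega>0$, choose $\eta\le1/(2C_1)$ with $C_2\eta\le\min\{\omega,1\}$. Then \eqref{eq:comp} holds with $C=2$, and Proposition~\ref{prop:couple} applies.
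\end{proof}

\subsection{Lower bounds for the step lengths}\label{sub:incr}

We now allow arbitrary learning rates and assume instead that there is $\lambda>0$ with
\begin{equation}\label{eq:exp}
\norm{\bg(\theta)-\bg(\theta')}\ge\lambda\norm{\theta-\theta'}\qquad\text{for all }\theta,\theta'\in\R^d.
\end{equation}
This holds if $\bg$ is the gradient of a $\lambda$-strongly convex function. No smoothness of $\bg$ is required. We first exclude convergence, and then show that short steps would force it. Both proofs use the function
\[
w(q)=(1+q)(q^{-1}+\alpha),\qquad q\in(0,1),
\]
which tends to $2(1+\alpha)$ as $q\uparrow1$.

\begin{prop}\label{prop:exp}
Assume Setting~\ref{set}, \eqref{eq:exp}, and $\liminf_n\gamma_n>2\gamma_*/\lambda$. Let $\vartheta\in\R^d$, and let $u$ be a unit vector such that $\ip{u,\Sigma(\cdot)u}$ is bounded away from zero on a neighborhood of $\vartheta$. Then $\P(\Theta_n\to\vartheta)=0$.
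\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Choose $\underline\gamma>2\gamma_*/\lambda$ and $N\in\N$ with $\gamma_n\ge\underline\gamma$ for all $n\ge N$. Then $(1-\alpha)\lambda\underline\gamma/\eps>2(1+\alpha)$, so we can choose first $q\in(0,1)$ and then $\rho>0$ with
\[
w(q)\le(1-C_q\rho)(1-\alpha)\lambda\underline\gamma/\eps.
\]
Let $y$ be $(\vartheta,\rho,N)$-admissible. By \eqref{eq:D2} we have $\underline\gamma\eps^{-1}\norm{m_k+e_k}\le\norm{x_k}+\norm{x_{k-1}}$. Multiplying by $q^k$, summing, and using \eqref{eq:D3} gives $\underline\gamma\eps^{-1}(1-C_q\rho)\norm m_{q,1}\le(1+q)\norm x_{q,1}$. Hence
\begin{equation}\label{eq:lower}
(q^{-1}+\alpha)\norm m_{q,1}\le(1-\alpha)\lambda\norm x_{q,1}.
\end{equation}
On the other hand, \eqref{eq:D1} and \eqref{eq:exp} give $m_0=(1-\alpha)y_0$ and
\[
(1-\alpha)\lambda\norm{x_k}\le\norm{m_{k+1}}+\alpha\norm{m_k}+(1-\alpha)\norm{y_{k+1}},\qquad k\in\N_0.
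\]
Multiplying by $q^k$ and summing, we obtain
\[
(1-\alpha)\lambda\norm x_{q,1}\le(q^{-1}+\alpha)\norm m_{q,1}+\frac{1-\alpha}q\Bigl(\sum_{k=1}^\infty q^k\norm{y_k}-\norm{y_0}\Bigr).
\]
Together with \eqref{eq:lower} this shows $\norm{y_0}\le\sum_{k\ge1}q^k\norm{y_k}$. So \eqref{eq:comp} holds with $C=1$ for every $\omega>0$, and Proposition~\ref{prop:couple} applies.
\end{proof}

\begin{theorem}\label{thm:incr}
Assume Setting~\ref{set} and \eqref{eq:exp}. Let $\vartheta\in\R^d$ satisfy $\bg(\vartheta)=0$, and let $u$ be a unit vector such that $\ip{u,\Sigma(\cdot)u}$ is bounded away from zero on a neighborhood of $\vartheta$. Assume that there is $K<\infty$ with $\Tr(\Sigma(\theta))\le K(1+\norm{\bg(\theta)}^2)$ for all $\theta\in\R^d$. Then, almost surely,
\[
\limsup_{n\to\infty}\,\norm{\Theta_n-\Theta_{n-1}}_\infty\ \ge\ \frac{1-\alpha}{1+\alpha}\,\Bigl[\liminf_{n\to\infty}\gamma_n\Bigr]-\frac{2\eps}\lambda.
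\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:incr}]
We may assume that the right-hand side is positive. Fix positive rational numbers $\underline\gamma$ and $\Delta$ with
\[
\underline\gamma<\liminf_{n\to\infty}\gamma_n\qquad\text{and}\qquad\Delta<\Gamma-\frac{2\eps}\lambda,\qquad\text{where }\Gamma=\frac{1-\alpha}{1+\alpha}\,\underline\gamma.
\]
It suffices to show that $A=\{\limsup_n\norm{\Theta_n-\Theta_{n-1}}_\infty<\Delta\}$ is a null event. Let $b=\Delta/\Gamma<1$. Since $\lambda(\Gamma-\Delta)>2\eps$, there is $q\in(0,1)$ such that $w=w(q)$ satisfies
\begin{equation}\label{eq:w}
w<\frac{(1+\alpha)\lambda(\Gamma-\Delta)}\eps=\frac{(1-\alpha)\lambda\underline\gamma(1-b)}\eps.
\end{equation}

\emph{Step 1: short steps force small denominators.}
Work on $A$, fix a component $i$, and drop it from the notation. Put $D_n=\eps+\kappa_nR_n$. For large $n$, \eqref{eq:rec} gives $\abs{M_n}\le\Delta D_n/\underline\gamma$, and hence
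\begin{equation}\label{eq:GD}
\abs{G_n}=\frac{\abs{M_n-\alpha M_{n-1}}}{1-\alpha}\le b\max\{D_n,D_{n-1}\}.
\end{equation}
Fix $b'\in(b,1)$. If $n$ is large and $R_n>R_{n-1}$, then \eqref{eq:psi}, \eqref{eq:GD}, and $\kappa_n\to1$ give $R_n\le\abs{G_n}\le\eps+b'R_n$, that is, $R_n\le\eps/(1-b')$. Thus $R_n$ is bounded, and so is $G_n$. From \eqref{eq:forget} and \eqref{eq:GD} we get $\limsup_nD_n\le\eps+b\limsup_nD_n$, so $\limsup_nD_n\le\eps/(1-b)$. This holds for every component. By \eqref{eq:rec} and \eqref{eq:w}, on $A$ we have for all large $n$
\begin{equation}\label{eq:long}
w\norm{M_n}\le(1-\alpha)\lambda\norm{\Theta_n-\Theta_{n-1}}.
\end{equation}

For $k\in\N$, Lemma~\ref{lem:basic}\ref{it:b1} gives $\P(\norm{G_n}\ge k\,|\,\F_{n-1})\ge1/(1+8K)$ on $\{\norm{\bg(\Theta_{n-1})}\ge2k\}$. Since $G_n$ is bounded on $A$, Lemma~\ref{lem:levy}\ref{it:levy2} shows that $\bg(\Theta_n)$ is bounded almost surely on $A$. By \eqref{eq:exp} the same is true of $\Theta_n$. It therefore suffices to show, for each $N\in\N$, that
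\[
A_N=\{\text{for all }n\ge N,\ \eqref{eq:long}\text{ holds and }\norm{\Theta_n-\vartheta}\le N\}
\]
is a null event.

\emph{Step 2: an expanding quantity.}
Let $v_n$ be the unit vector in the direction of $\alpha M_n+(1-\alpha)\bg(\Theta_n)$, and let $v_n=0$ if this vector is zero. Put
\[
t_n=(1-\alpha)\lambda\norm{\Theta_n-\vartheta},\qquad T_n=t_n-\alpha q\,t_{n-1},\qquad\eta_{n+1}=(1-\alpha)\ip{v_n,Z_{n+1}}\mathbf 1_{\{\norm{\Theta_n-\vartheta}\le N\}}.
\]
The $\eta_n$ are uniformly bounded martingale differences. On $A_N$ we have, for all $n\ge N$,
\[
w\norm{M_n}\le t_n+t_{n-1}\qquad\text{and}\qquad\norm{M_{n+1}}\ge\ip{v_n,M_{n+1}}\ge t_n-\alpha\norm{M_n}+\eta_{n+1},
\]
by \eqref{eq:long} and \eqref{eq:exp}, respectively. Multiply the second inequality by $w$ and insert the first one at times $n$ and $n+1$. Since $w-1-\alpha=q^{-1}+\alpha q$, the result is
\[
t_{n+1}\ge(q^{-1}+\alpha q)t_n-\alpha t_{n-1}+w\eta_{n+1},\qquad\text{that is,}\qquad T_{n+1}\ge q^{-1}T_n+w\eta_{n+1}.
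\]
On $A_N$ the sequence $T_n$ is bounded. Iterating the last inequality therefore gives
\begin{equation}\label{eq:future}
T_n\le W_n:=-w\sum_{k=1}^\infty q^k\eta_{n+k}\qquad\text{on $A_N$, for all }n\ge N.
\end{equation}

\emph{Step 3: convergence on $A_N$.}
There is a constant $C>0$ with $\abs{W_n}\le C$ for all $n$, and $\E[W_n\,|\,\F_n]=0$. Let $\delta>0$ and $n\ge N$. On the $\F_n$-measurable event $\{T_n\ge\delta\}$, \eqref{eq:future} and Markov's inequality for $W_n+C$ give
\[
\P(A_N\,|\,\F_n)\le\P(W_n\ge\delta\,|\,\F_n)\le\frac C{C+\delta}<1.
\]
By Lemma~\ref{lem:levy}\ref{it:levy1}, almost surely on $A_N$ we have $T_n<\delta$ for all large $n$. Thus $\limsup_nT_n\le0$ almost surely on $A_N$. Since $t_n=\alpha q\,t_{n-1}+T_n\ge0$ and $\alpha q<1$, it follows that $\Theta_n\to\vartheta$ almost surely on $A_N$. Finally, $\Gamma>2\eps/\lambda$ means $\underline\gamma>2\gamma_*/\lambda$, so Proposition~\ref{prop:exp} gives $\P(A_N)=0$.
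\end{proof}

\section{Non-convergence for specific stochastic optimization problems}\label{sec:specific}

This section proves the theorems of the introduction. The process \eqref{eq:adam} falls under Setting~\ref{set} with $g=\nabla_\theta\ell$, the first choice of $\psi$, and a compact set $E$ containing the data.

\subsection{Quadratic problems}\label{sub:quad}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Here $g(\theta,x)=2(\theta-x)$. The $i$-th component of \eqref{eq:adam} is therefore itself an instance of Setting~\ref{set} with $d=1$, $\bg(\theta)=2(\theta-\E[X_{1,1}^{(i)}])$, and $\Sigma=4\Var(X_{1,1}^{(i)})$. Theorem~\ref{thm:incr} with $\lambda=2$ proves item~\ref{it:quad1}. If $\liminf_n\gamma_n>\gamma_*$, then the right-hand side of \eqref{eq:osc} is positive, which excludes convergence. If \eqref{eq:series} holds, we apply Theorem~\ref{thm:noise} with $U=\R^d$. This proves item~\ref{it:quad2}.
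\end{proof}

\subsection{Sharpness of the conditions}\label{sub:sharp}

We need a version of the standard fact that asymptotic stability survives small perturbations.

\begin{lemma}\label{lem:stable}
Let $D\subseteq\R^3$ be closed, and let $F,F_1,F_2,\ldots\colon D\times\R\to D$ be continuous with $F_n\to F$ locally uniformly. Let $s_*\in D$ satisfy $F(s_*,0)=s_*$, and assume that there are a norm $\abs\cdot_*$ and $\rho_0>0$ such that
\begin{equation}\label{eq:contract}
\abs{F(s,0)-s_*}_*<\abs{s-s_*}_*\qquad\text{for all $s\in D$ with }0<\abs{s-s_*}_*\le\rho_0.
\end{equation}
Let $s_0\in D$ be such that $s_n=F_n(s_{n-1},0)$ converges to $s_*$. Then there is $\tau>0$ with the following property. If $S_0\in D$ satisfies $\norm{S_0-s_0}\le\tau$, if $Y_1,Y_2,\dots$ are $[-\tau,\tau]$-valued random variables, and if $S_n=F_n(S_{n-1},Y_n)$, then the $S_n$ are uniformly bounded. Moreover, if $Y_n\to0$ almost surely or in probability, then $S_n\to s_*$ in the same sense.
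\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\phi(s)=\abs{s-s_*}_*$ and $B=\{s\in D\colon\phi(s)\le\rho_0\}$. For $\rho\in(0,\rho_0]$, the function $\max\{\phi(s),\rho\}-\phi(F(s,0))$ is continuous and positive on the compact set $B$. Hence there are $c_\rho,\eta_\rho>0$ and $N_\rho\in\N$ with
\begin{equation}\label{eq:drift}
\phi(F_n(s,y))\le\max\{\phi(s),\rho\}-c_\rho\qquad\text{for all }s\in B,\ \abs y\le\eta_\rho,\ n\ge N_\rho.
\end{equation}
Choose $N\ge N_{\rho_0}$ with $\phi(s_N)<\rho_0$. By continuity of the first $N$ steps, there is $\tau\in(0,\eta_{\rho_0}]$ that guarantees $S_N\in B$. Then \eqref{eq:drift} with $\rho=\rho_0$ keeps $S_n$ in $B$ for all $n\ge N$, which gives uniform boundedness.

Now fix $\rho\in(0,\rho_0]$ and let $k=\lceil\rho_0/c_\rho\rceil$. For $n\ge k+\max\{N,N_\rho\}$, applying \eqref{eq:drift} $k$ times shows that $\phi(S_n)\le\rho$ whenever $\max_{0\le j<k}\abs{Y_{n-j}}\le\eta_\rho$. Both convergence statements follow.
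\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The components of \eqref{eq:adam} do not interact, so for items~\ref{it:sharp2} and~\ref{it:sharp3} we may take $d=1$. Let $\mu=\E[X_{1,1}]$, $\kappa_n=(1-\beta^n)^{-1/2}$, and
\[
S_n=\Bigl((-1)^n(\Theta_n-\mu),\ \frac{(-1)^nM_n}{2(1-\alpha)},\ \frac{\sqrt{V_n}}2\Bigr),\qquad Y_n=\frac{(-1)^{n-1}}{J_n}\sum_{j=1}^{J_n}(X_{n,j}-\mu).
\]
Then $S_n=F_n(S_{n-1},Y_n)$ on $D=\R^2\times[0,\infty)$, where $F_n((\theta,m,r),y)=(hm'-\theta,\,-m',\,r')$ with
\[
m'=\alpha m+\theta-y,\qquad r'=\bigl(\beta r^2+(1-\beta)(\theta-y)^2\bigr)^{1/2},\qquad h=\frac{2(1-\alpha)\gamma_n}{\eps+2\kappa_nr'}.
\]
Let $F$ be the same map with $(\gamma_n,\kappa_n)$ replaced by $(\gamma_\infty,1)$. Then $F_n\to F$ locally uniformly. If $J_n\to\infty$, then $Y_n\to0$ in probability. If $J$ is fast, then $Y_n\to0$ almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma.

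\emph{Item~\ref{it:sharp2}.} By Lemma~\ref{lem:stable} with $s_0=s_*=0$, it suffices to verify \eqref{eq:contract} at the origin. The first two components of $F((\theta,m,r),0)$ are $-B_h(\theta,m)$, where $B_h$ is the linear map
\[
B_h(\theta,m)=(\theta-hm',\,m'),\qquad m'=\alpha m+\theta.
\]
Its characteristic polynomial is $z^2-(1+\alpha-h)z+\alpha$. Put $h_0=2(1-\alpha)\gamma_\infty/\eps\in(0,2(1+\alpha)]$. We have $h\le h_0$, equality forces $r'=0$ and hence $\theta=0$, and $h\to h_0$ as $(\theta,m,r)\to0$. We claim that there is a norm $\abs\cdot_0$ on $\R^2$ with
\begin{equation}\label{eq:B}
\abs{B_h(\theta,m)}_0<\abs{(\theta,m)}_0\qquad\text{for all small $(\theta,m,r)\in D$ with }(\theta,m)\ne0.
\end{equation}

If $h_0<2(1+\alpha)$, then $B_{h_0}$ has spectral radius less than one, and any norm in which it is a strict contraction will do. If $h_0=2(1+\alpha)$, let
\[
x_1=\theta+2\alpha m,\qquad x_2=\theta+(1+\alpha)m,\qquad\abs{(\theta,m)}_0^2=x_1^2+x_2^2,\qquad\delta=h_0-h.
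\]
In these coordinates $B_h$ maps $(x_1,x_2)$ to $(-x_1+\delta m',\,-\alpha x_2+\delta m')$, and $x_1-\alpha x_2=(1-\alpha)m'$. Therefore
\[
\abs{B_h(\theta,m)}_0^2-\abs{(\theta,m)}_0^2=-(1-\alpha^2)x_2^2-4\alpha\delta\,x_2m'-2\delta(1-\alpha-\delta)(m')^2.
\]
For small $\delta>0$ this is a negative definite form in $(x_2,m')$, and $(x_2,m')\ne0$ whenever $(\theta,m)\ne0$. For $\delta=0$ we have $\theta=0$, so $x_2\ne0$ and the expression is again negative. This proves \eqref{eq:B}.

Rescale $\abs\cdot_0$ so that $\abs\theta\le\abs{(\theta,m)}_0$, and let $\abs s_*=\max\{\abs{(\theta,m)}_0,\abs r/2\}$ for $s=(\theta,m,r)$. For $y=0$ and $s\ne0$ we have $r'\le(1+3\beta)^{1/2}\abs s_*<2\abs s_*$. Together with \eqref{eq:B} this gives \eqref{eq:contract}.

\emph{Item~\ref{it:sharp1}.} Since $\gamma_n\to\gamma_\infty\in(0,\infty)$, condition \eqref{eq:series} holds exactly when $J$ is not fast. Sufficiency is thus Theorem~\ref{thm:quad}\ref{it:quad2}. Necessity follows from item~\ref{it:sharp2}, applied to non-degenerate data in a small cube.

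\emph{Item~\ref{it:sharp3}.} Let $\gamma_\infty>\gamma_*$, and define $A>0$ by $2A=\frac{1-\alpha}{1+\alpha}\gamma_\infty-\eps$. For $s_0=(A,0,0)$ and the given learning rates, induction shows that the orbit $s_n=F_n(s_{n-1},0)$ satisfies
\[
s_n=\Bigl(A,\ -\frac{A(1-(-\alpha)^n)}{1+\alpha},\ A\sqrt{1-\beta^n}\Bigr)\ \longrightarrow\ s_*=\Bigl(A,\ -\frac A{1+\alpha},\ A\Bigr).
\]
The map $F(\cdot,0)$ fixes $s_*$ and is smooth near it. With $\chi=4A/(\eps+2A)\in(0,2)$, its Jacobian matrix at $s_*$ is
\[
\begin{pmatrix}1+2\alpha-\chi(1-\beta)&2\alpha(1+\alpha)&-\chi\beta\\-1&-\alpha&0\\1-\beta&0&\beta\end{pmatrix},
\]
and the characteristic polynomial of this matrix is
\[
(z-1)(z-\alpha)(z-\beta)+\chi(1-\beta)z(z+\alpha).
\]
As $\gamma_\infty\downarrow\gamma_*$ we have $\chi\downarrow0$. Two roots then tend to $\alpha$ and $\beta$, and the third equals $1-\chi\frac{1+\alpha}{1-\alpha}+O(\chi^2)$. So all roots lie in the open unit disk for $\gamma_\infty$ in some interval $(\gamma_*,\gamma^*)$. If $\alpha=0$, the polynomial is $z\,[z^2-(1+\beta-\chi(1-\beta))z+\beta]$. Its roots lie in the open unit disk for all $\chi\in(0,2)$, so we can take $\gamma^*=\infty$.

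For such $\gamma_\infty$, \eqref{eq:contract} holds in a norm in which the Jacobian matrix is a strict contraction. Take $\tau$ from Lemma~\ref{lem:stable}, let $\xi=A$, and let $X_{1,1}$ be uniformly distributed on $\{-\tau,\tau\}$. Then $(-1)^n\Theta_n\to A$ almost surely, and hence $\abs{\Theta_n-\Theta_{n-1}}\to2A$. This is equality in \eqref{eq:osc}.
\end{proof}

\subsection{Training of deep ANNs}\label{sub:ann}

\begin{proof}[Proof of Theorem~\ref{thm:ann}]
The function $g=\nabla_\theta\ell$ is continuous and the data lie in a compact set. Hence $\bg=\nabla\cL$, and $\bg$ and $\Sigma$ are continuous. The components of $g(\theta,(x,y))$ belonging to the output biases form the vector $2(\cN^\theta(x)-y)$.

\emph{Case~\ref{it:ann1}.} Following \cite{DGJ}, let $\tilde\theta$ arise from $\theta$ by subtracting $\E[\cN^\theta(\cX)-\cY]$ from the output biases. Then
\[
\Tr(\Sigma(\theta))\ge4\Tr\bigl(\Cov(\cN^\theta(\cX)-\cY)\bigr)=4\cL(\tilde\theta)>0.
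\]
By continuity, Theorem~\ref{thm:noise} applies with $U=\R^d$.

\emph{Cases~\ref{it:ann2} and~\ref{it:ann3}.} Now $\cL$ is twice continuously differentiable. By Lemma~\ref{lem:basic}\ref{it:b3}, it suffices to show that every zero $\vartheta$ of $\bg$ belongs to the set $\mathcal U$ of Theorem~\ref{thm:unstable}. Let $H$ be the Hessian of $\cL$ at $\vartheta$, and let $\mathbf e\in\R^d$ be the coordinate vector of the first output bias. For $v\in\R^d$ let
\[
\varphi_v(x)=\tfrac{\mathrm d}{\mathrm dt}\big|_{t=0}\,\cN^{\vartheta+tv}(x)\in\R^{l_L}.
\]
Differentiating $\ip{\mathbf e,\bg(\theta)}=2\E[(\cN^\theta(\cX)-\cY)^{(1)}]$ in the direction $v$ gives
\begin{equation}\label{eq:hess}
\ip{\mathbf e,Hv}=2\E[\varphi_v^{(1)}(\cX)],\qquad\text{and in particular}\qquad\ip{\mathbf e,H\mathbf e}=2.
\end{equation}
Expand $\mathbf e$ in an orthonormal eigenbasis of $H$. By the second identity in \eqref{eq:hess}, there is a unit eigenvector $u$ with $\ip{\mathbf e,u}\ne0$ whose eigenvalue satisfies $\lambda\ge2>2\gamma_*/\gamma_\infty$. The first identity then gives $2\E[\varphi_u^{(1)}(\cX)]=\lambda\ip{\mathbf e,u}\ne0$, so $\P(\varphi_u(\cX)\ne0)>0$. It remains to show that
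\[
\ip{u,\Sigma(\vartheta)u}=4\Var\bigl(\ip{\varphi_u(\cX),\cN^\vartheta(\cX)-\cY}\bigr)
\]
is positive.

In case~\ref{it:ann2}, conditioning on $\cX$ bounds this quantity from below by
\[
4\E\bigl[\ip{\varphi_u(\cX),\Cov(\cY\,|\,\cX)\varphi_u(\cX)}\bigr]>0.
\]
In case~\ref{it:ann3}, the identity $\bg(\vartheta)=0$ shows that
\begin{equation}\label{eq:scalar}
\ip{u,\Sigma(\vartheta)u}=4\E\bigl[\varphi_u(\cX)^2\,(\cN^\vartheta(\cX)-\cY)^2\bigr].
\end{equation}
The function $\varphi_u$ is real analytic on $\R^{l_0}$ and not identically zero, so its zero set has Lebesgue measure zero \cite{Mit}. Thus $\varphi_u(\cX)\ne0$ almost surely. Since $\cL(\vartheta)>0$, the expectation in \eqref{eq:scalar} is positive.
\end{proof}

\begin{remark}
Let $l_L=1$, $a\in C^2(\R,\R)$, and $\gamma_n\to\gamma_\infty\in(\gamma_*,\infty)$. Without any further assumption on the data, \eqref{eq:scalar} is positive unless $\P(\cN^\vartheta(\cX)=\cY)>0$. For a finite training set and arbitrary mini-batch sizes, Adam can therefore, almost surely, converge only to a network that fits at least one training example exactly.
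\end{remark}

\end{document}
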